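# Depth-Width Tradeoffs for Neyman-Scott Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep Neyman-Scott process (NSP) generates events through several layers of hidden Poisson processes. Every layer adds to the cost of inference, so it matters whether a wider network with fewer layers could model the same data. We determine the price of this exchange. Consider the self-similar NSP with $L$ hidden layers, one process per layer, $m$ expected children per event, and fractal dimension below that of the space. Approximating it with $D<L$ hidden layers becomes possible when the logarithm of the width reaches $m^{\lceil L/D\rceil-1}$, up to polylogarithmic factors. Below this threshold the total variation distance tends to 1, and above it the distance can tend to 0. In particular, removing one layer has an exponential cost at every depth. The upper bound extends to general NSPs. The lower bound follows from a structure theorem for samplers with conditionally independent children, which also gives a tight exponential depth hierarchy for sum-product networks in total variation.

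**Keywords:** Neyman-Scott processes, point processes, depth separation, branching processes, sum-product networks

## 1. Introduction

Whether depth can be replaced by size is a basic question about any hierarchical model. For Boolean circuits, every additional layer can save an exponential factor, even for approximate computation (Håstad, 1986; Håstad et al., 2017). For neural networks, separations are known between depths two and three (Eldan and Shamir, 2016) and between widely different depths (Telgarsky, 2016), while some finer separations face complexity-theoretic barriers (Vardi and Shamir, 2020).

The question also arises for point processes. Neyman and Scott (1958) proposed that galaxies form clusters, clusters of clusters, and so on, and Soneira and Peebles (1978) made the hierarchy self-similar. Iterated cluster processes have since been studied through their moments and limit laws (Andersen et al., 2018; Møller and Christoffersen, 2018). Hong and Shelton (2022) and Hong, Shelton, and Zhu (2024) turned them into trainable networks. The latter paper compares one to four hidden layers, reports mixed gains at a high training cost, and leaves the choice of architecture open.

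To our knowledge, no approximation lower bound is known that justifies the extra layers. The difficulty is that a deep NSP is also a one-stage cluster process whose clusters have random shapes (cf. Møller and Torrisi, 2005). A sufficiently wide shallow network can store these shapes. Hence no fixed statistic separates deep networks from all shallow ones, and a proof must control networks of exponential width with arbitrary kernels.

We find the width that is necessary and sufficient for each pair of depths. The hard example is the standard self-similar hierarchy, with Gamma, Weibull, Gaussian, or uniform kernels. If its branching number and scale ratio are fixed and a top event has $n$ expected observed descendants, then $D$ layers need width $\exp(n^{1/D})$, up to polylogarithmic factors in the exponent.

The closest earlier results concern sum-product networks (SPNs; Poon and Domingos, 2011). Delalleau and Bengio (2011) separate deep SPNs from shallow ones. Martens and Medabalimi (2014) derive a hierarchy for all depths from Raz and Yehudayoff (2009), and Chillara et al. (2018) obtain exponential gaps for multilinear circuits. These hierarchies concern exact representation. Koehler et al. (2021) prove approximate depth lower bounds for normalizing flows. We know of no earlier result, for NSPs or SPNs, that separates every two consecutive depths exponentially in total variation.

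Section 2 defines the models, and section 3 states the tradeoff. Section 4 presents the structure theorem and its applications. Section 5 discusses limitations. The proofs are in the appendices.

## 2. Neyman-Scott Networks

We observe events in $\Omega=[0,T)^d$. We write $|\cdot|$ for the maximum norm of a vector or the size of a finite multiset, and $\|P-Q\|_{\rm TV}=\sup_F|P(F)-Q(F)|$.

**Generative Mechanism.** An NSP of *depth* $L$ has hidden layers $L,\dots,1$, each with finitely many processes, and one observed process in layer 0. Each top process $v$ is Poisson on $\Omega$ with constant rate $\mu_v$. Given the layer above, the processes $w$ of a lower layer are independent and Poisson on $\mathbb R^d$, with intensities
$$\lambda_w(t)=\sum_v\sum_{z\in Z_v}\phi_{v\to w}(t-z).$$
Here $Z_v$ is the set of events of $v$, and the kernels are nonnegative and integrable. The output consists of the observed events in $\Omega$. We measure *width* by the total number $W$ of hidden processes.

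An NSP is *admissible* if its kernels vanish outside $[-T^2,T^2]^d$. When $d=1$ and the kernels are causal (zero on $(-\infty,0]$), we recover the model of Hong et al. (2024). Admissibility is then no restriction, because kernel values beyond $T$ do not affect the output.

**Definition 1 (cascade)** *Let $f$ be a probability density on $\mathbb R^d$, let $m>1$, and let $\rho,L\ge2$ be integers. Put $T=\rho^{2L}$ and $\tau=\log T$. The cascade is the NSP with one process $Z_\ell$ per layer, top rate $\tau/T^d$, and kernel*
$$\phi_\ell(t)=m\rho^{-d\ell}f(t/\rho^\ell)$$
*from layer $\ell$ to layer $\ell-1$. Its output is $X$, with law $P$.*

**Assumption 2** *For some $a\ge1$ and $0<\gamma\le1$,*
$$f(t)\le ae^{-|t|/a},\qquad \|f(\cdot-y)-f\|_1\le a|y|,\qquad m\ge1+\gamma,\qquad m^{1+\gamma}\le\rho^d .$$

The conditions on $f$ hold for Gamma and Weibull densities with shape at least 1, Gaussian densities, and uniform densities on balls. The last condition keeps the fractal dimension $\log m/\log\rho$ below $d$.

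**Connections to Branching Processes.** Our lower bound holds for a larger class of samplers.

**Definition 3 (branching network)** *A branching network has a root type, $W$ hidden types, and an observed type. Every type except the observed one has a finite list of slots. A slot is an arbitrary probability distribution whose outcome is either nothing or a pair $(w,y)$, where $w$ is a hidden or observed type and $y\in[-T^2,T^2]^d$.*

*The process starts with a root event at the origin. An event at $t$ draws independently from each of its slots, and the outcome $(w,y)$ creates a child of type $w$ at $t+y$. The depth is at most $D$ if, almost surely, every line of descent contains at most $D$ hidden events. The output is the multiset of observed events in $\Omega$.*

**Remark 4** *A Poisson family of children with mean size $m_v$ is the total variation limit of $N$ identical slots, each firing with probability $m_v/N$. An NSP has finitely many events in expectation. Hence every admissible NSP is a total variation limit of branching networks with the same depth and width, and lower bounds pass to the limit. This remains true if we add base rates on $\Omega$ or connections that skip layers.*

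## 3. The Cost of Removing Layers

For $1\le D<L$, write
$$h=\lceil L/D\rceil-1=\lfloor (L-1)/D\rfloor\ge1 .$$

**Theorem 5** *Under Assumption 2, there are constants $C$ and $T_0$, depending only on $d,a,\gamma$, such that the following hold whenever $T\ge T_0$ and $1\le D<L$.*

*(i) Suppose $2\le W\le\exp(m^h/\tau^{C})$. Let $Q$ be the output law of an admissible NSP, or of a branching network, with depth at most $D$ and width at most $W$. Then*
$$\|P-Q\|_{\rm TV}\ge1-C/\tau .$$

*(ii) Some admissible NSP with depth $D$ and width at most $\exp(\tau^4m^h)$ has $\|P-Q\|_{\rm TV}\le1/\tau$. Its kernels are bounded, and they are causal if $f$ is.*

The constants do not depend on $m,\rho,L,D$. Let $W_D$ be the least $W\ge2$ such that an admissible NSP of depth at most $D$ and width at most $W$ comes within distance $1/2$ of $P$.

**Corollary 6** *(a) Fix $L$, let $m\to\infty$ through the integers, and put $\rho=m^2$. The cascade has $L$ hidden processes, but $\log W_{L-1}=m^{1+o(1)}$.*

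*(b) Fix $1<m<\rho^d$, let $L\to\infty$, and put $n=m^L$. There is a constant $C'$ such that, for all $D<L$,*
$$n^{1/D}(\log n)^{-C'}\le\log W_D\le n^{1/D}(\log n)^{C'}.$$
*In particular, width polynomial in $n$ requires depth of order at least $\log n/\log\log n$.*

**Proof** In (a), $h=1$ and $\tau=4L\log m$. In (b), $n^{1/D}/m\le m^h\le n^{1/D}$ and $\tau$ is proportional to $\log n$. ∎

Part (ii) of Theorem 5 comes from a construction that applies to general NSPs.

**Theorem 7** *Let an NSP have depth $L$, at most $K$ processes per layer, and kernels that vanish outside $[-R,R]^d$. Suppose it has at most $\nu$ expected top events and at most $m$ expected children per event, where $m\ge1+\gamma$ and $0<\gamma\le1$. Put*
$$\omega(\delta)=\max_v\sup_{|y|\le\delta}\sum_w\|\phi_{v\to w}(\cdot-y)-\phi_{v\to w}\|_1 .$$
*For $1\le D<L$, $\alpha\ge1$, and $0<\delta\le R$, some NSP of depth $D$ with at most*
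$$\big(1+K(3LR/\delta)^d\big)^{\alpha m^h}$$
*processes per layer is within total variation distance $D\nu m^L\big(e^{1-\gamma\alpha/4}+\omega(\delta)\big)$ of it. The new kernels vanish outside $[-LR,LR]^d$, and boundedness and causality are preserved.*

Since $\omega(\delta)\to0$ as $\delta\to0$, one hidden layer can approximate every such NSP. Theorem 5 shows that the factor $m^h$ in the exponent is optimal up to polylogarithmic factors. Appendix C proves Theorems 7 and 5(ii).

## 4. Lower Bounds from Nested Scales

### 4.1 Sparse Configurations

Fix positive integers $s_0<s_1<\dots<s_D<T$, each dividing the next. An *$i$-cell* is a half-open cube of the grid $s_i\mathbb Z^d$ contained in $\Omega$. The only $(D+1)$-cell is $\Omega$. For a cube $J$, let $J^+$ be the concentric cube with three times its side. A cell $J$ is *interior* if $J=\Omega$ or $J^+\subseteq\Omega$.

**Definition 8 (sparse)** *Fix positive numbers $N_i,M_i,b_i$ for $0\le i\le D$, and put $H=\max_iM_ib_i$. A finite multiset $x$ in $\Omega$ is sparse if it meets only interior cells and, for every $i$:*

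1. *for every $(i+1)$-cell $J$, it meets at most $N_i$ of the $i$-cells in $J^+$;*
2. *it meets at most $M_i$ of the $i$-cells in total, and has at most $b_i$ points in each.*

Deleting points preserves sparsity.

### 4.2 The Structure Theorem

**Theorem 9** *Let $Y$ be the output of a branching network with depth at most $D$ and at most $W$ hidden types, and let $0<\eta\le1/4$. For $0\le i\le D$ and each $(i+1)$-cell $J$, there is a deterministic family $\mathcal D_J$ of sets, called lists, with the following properties.*

1. *Each list in $\mathcal D_J$ is a union of at most $4^dN_i\eta^{-4}$ of the $i$-cells in $J$.*
2. *For $J\ne\Omega$, we have $|\mathcal D_J|\le W(4DT^2)^d$. The family $\mathcal D_\Omega$ has at most one member, and none if the root has only one slot.*
3. *Call $x$ explained if one can pick at most one list from each $\mathcal D_J$ so that all but at most $\eta H$ points of $x$ lie in a picked list or are alone in their 0-cell. Then*
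$$\mathbb P(Y\text{ is sparse and not explained})\le2^{d+3}(D+1)\eta .$$

We sketch the argument here and prove it in Appendix A. Suppose all points in a cell descend from one event. Its children are independent, so two of them rarely reach the same subcell unless the parent's type and position already make that subcell likely. Sparsity allows only a few likely subcells, and these form a list. Outside the list, a subcell usually belongs to a single child. Each change of scale therefore uses up one generation, and after $D+1$ changes only a single observed point remains.

### 4.3 Applications

#### 4.3.1 Neyman-Scott Processes

For the cascade, we place consecutive scales about $h$ layers apart. A cluster at one scale then has about $m^h$ randomly placed subclusters at the next. A fixed list captures a noticeable share of them with probability roughly $\exp(-m^h)$, so a smaller collection of lists cannot explain $X$. Appendix B makes this precise and proves Theorem 5(i).

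**Remark 10** *The event that separates $P$ from a branching network depends only on the counts in grid cubes of side $\rho$. The lower bound therefore survives binning the data at the scale of the finest kernel.*

#### 4.3.2 Sum-Product Networks

An SPN on $\{0,1\}^n$ is a rooted acyclic graph whose leaves are Bernoulli laws of single variables. A sum node mixes laws on the same variables, and a product node multiplies laws on disjoint sets of variables. The *product depth* is the largest number of product nodes on a path.

The analogue of the cascade is fractal percolation (Mandelbrot, 1974). Keep each edge of the $\rho$-ary tree of height $L$ independently with probability $p$. Let $P_{\rm perc}$ be the law of the $n=\rho^L$ indicators that the leaves are connected to the root. Following the tree gives an SPN for $P_{\rm perc}$ with product depth $L$ and $O(n)$ nodes.

**Theorem 11** *For every $L\ge2$ and $\varepsilon>0$ there are $p,c>0$ such that the following holds for all large $\rho$ and all $1\le D<L$. Every SPN with product depth at most $D$ and at most $\exp(cn^{h/L})$ nodes is at total variation distance at least $1-\varepsilon$ from $P_{\rm perc}$. Conversely, $O(n2^{n^{h/L}})$ nodes represent $P_{\rm perc}$ exactly at product depth $D$.*

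Thus reducing the product depth from $L$ to $L-1$ raises the size from linear to $2^{\Theta(n^{1/L})}$, even if an error of $0.99$ is allowed. The proof is in Appendix D.

## 5. Conclusion

Width can replace depth in an NSP, but for self-similar clustering the exchange costs about $\exp(m^{\lceil L/D\rceil-1})$ hidden processes. Flexible kernels, base rates, and skip connections do not reduce this cost. For such data, the depth should follow the number of scales at which events cluster.

The results concern representation of the whole output law. They do not quantify next-event prediction error or the difficulty of training. The lower bound also relies on sparsity, and the tradeoff for overlapping clusters ($m\ge\rho^d$) remains open.

## Appendix A. Proof of the Structure Theorem

Discard types that never occur, and give the root generation 0. The *individuals of rank $i$* are the events of generation $D+1-i$, together with the observed events of earlier generations. The root is the only individual of rank $D+1$, and the individuals of rank 0 are the observed events. Counting an event as its own descendant, every observed event descends from exactly one individual of each rank.

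An individual of rank $i$ *owns* an $i$-cell if $Y$ meets the cell and all points of $Y$ in it descend from that individual.

**Step 1: Constructing the lists.** Fix $i<D$, and write $s=s_i$ and $N=2^dN_i$. For an $(i+1)$-cell $J=x_J+[0,s_{i+1})^d$, put $J^-=x_J+[-s,s_{i+1})^d$. For every $\zeta\in[0,s)^d$,
$$J-\zeta\subseteq J^-,\qquad J^-+\zeta\subseteq J^+ .\tag{1}$$

Consider an event of hidden type $v$ at a grid point $y\in s\mathbb Z^d$. Let $G_u$ be the multiset of observed events in $\mathbb R^d$ that arise from its slot $u$. These multisets are independent. The *trace* of $G_u$ is the set of cubes of the grid $s\mathbb Z^d$ inside $J^-$ that $G_u$ meets. Call $G_u$ *small* if its trace has at most $N$ cubes. Call a grid cube $I'\subseteq J^-$ *heavy* if
$$\sum_u\mathbb P(G_u\text{ is small and meets }I')\ge\eta^3 .$$
Define
$$A(v,y,J)=J\cap\bigcup_{I'\text{ heavy}}\big(I'+[0,s)^d\big).$$
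Call $(v,y,J)$ *overfull* if more than $N\eta^{-4}$ cubes are heavy.

Hidden events have norm at most $DT^2$, so rounding their positions down to the grid gives at most $(4DT^2)^d$ values of $y$. Let $\mathcal D_J$ consist of the sets $A(v,y,J)$ for these $y$, omitting overfull triples. Each heavy cube contributes at most $2^d$ cells, so the lists have the required size.

For $i=D$, use the same definitions for the root, with $J=J^-=\Omega$ and $y=\zeta=0$. This gives at most one list. If the root has only one slot, take $\mathcal D_\Omega$ empty and omit Steps 2 and 3 for $i=D$.

Now let $z$ be an event of type $v$ at $y+\zeta$, with $\zeta\in[0,s)^d$. Its slots produce translates $G_u+\zeta$. We apply the terms above to $(z,J)$ through the triple $(v,y,J)$, and write $A(z,J)$ for its set. Two facts follow from (1).

First, let $I\subseteq J$ be an $i$-cell outside $A(z,J)$. Then $I-\zeta$ meets at most $2^d$ grid cubes, all inside $J^-$ and none heavy. Hence
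$$\sum_u\mathbb P(G_u\text{ is small and }G_u+\zeta\text{ meets }I)\le2^d\eta^3 .\tag{2}$$

Second,
$$Y\text{ sparse and }J\text{ interior}\ \Longrightarrow\ \text{the traces of }z\text{ together contain at most }N\text{ cubes}.\tag{3}$$
Indeed, the points of the $G_u$ in $J^-$, once shifted by $\zeta$, are points of $Y$ in $J^+$. They occupy at most $N_i$ cells, and each of these cells meets at most $2^d$ grid cubes when shifted back.

**Step 2: Excluding overfull events.** Let $\mathcal F_i$ be generated by generations $0,\dots,D-i$. Given $\mathcal F_i$, the slots $u$ of all unobserved individuals of rank $i+1$ have independent outputs. Write $z(u)$ for the individual with slot $u$, and $Y_u$ for the part of that slot's output in $\Omega$.

Let $O_i\in\mathcal F_i$ be the event that at least one of the following holds:

- some such individual is overfull for an interior $(i+1)$-cell;
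- some such slot has $\mathbb P(Y_u\text{ is sparse}\mid\mathcal F_i)<\eta$.

We claim that
$$\mathbb P(Y\text{ is sparse}\mid\mathcal F_i)\le8\eta\quad\text{on }O_i .\tag{4}$$
In the second case this holds because $Y_u\subseteq Y$.

In the first case, choose one overfull pair $(z,J)$ with $J$ interior, using $\mathcal F_i$ only, and work conditionally on $\mathcal F_i$. Let $U$ be the number of cubes in the union of the traces of the small $G_u$ of $z$. Each heavy cube is counted with probability at least $1-e^{-\eta^3}\ge\eta^3/2$. Therefore
$$\mathbb EU\ge N/(2\eta)\ge2N .$$
Let $U_u$ be the same count with slot $u$ omitted. Then $0\le U-U_u\le N$ and $\sum_u(U-U_u)\le U$.

The Efron-Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that $\operatorname{Var}U\le\sum_u\mathbb E(U-U_u)^2$ when $U$ is a function of independent variables and $U_u$ does not depend on the $u$-th one. Here it gives $\operatorname{Var}U\le N\,\mathbb EU$. By Chebyshev's inequality,
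$$\mathbb P(U\le N)\le4N/\mathbb EU\le8\eta .$$
Together with (3), this proves (4).

**Step 3: Counting split cells.** Let $I$ be an $i$-cell, and let $J$ be the $(i+1)$-cell containing it. Call $I$ *split* if $J$ is owned by an unobserved individual $z$, the cell $I$ lies outside $A(z,J)$, and the outputs of at least two slots of $z$ meet $I$. Let $S_i$ be the number of split $i$-cells.

Work conditionally on $\mathcal F_i$, outside $O_i$. Let $E_{u,I}$ be the event that $Y-Y_u$ is sparse, meets $I$, and has only descendants of $z(u)$ in $J$. This event is independent of slot $u$. Let $\pi_u(I)$ be the probability appearing in (2) for the pair $(z(u),J)$, and set $\pi_u(I)=0$ if $I\subseteq A(z(u),J)$.

Suppose $Y$ is sparse and $I$ is split. Choose a slot $u$ of the owner whose output meets $I$. Then $G_u$ is small by (3). Moreover, $E_{u,I}$ holds, because a second slot also meets $I$. Consequently,
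$$\mathbb E[S_i;\,Y\text{ sparse}]\le\sum_I\sum_u\pi_u(I)\,\mathbb P(E_{u,I}).$$

Let $F_{z,I}$ be the event that $z$ owns $J$, that $Y$ meets $I$, and that $Y$ meets at most $2M_i$ of the $i$-cells. If $E_{u,I}$ holds and $Y_u$ is sparse, then $F_{z(u),I}$ holds. By independence and the definition of $O_i$,
$$\mathbb P(E_{u,I})\le\eta^{-1}\mathbb P(F_{z(u),I}).$$
A cell has at most one owner, so $\sum_{I,z}\mathbb 1[F_{z,I}]\le2M_i$. Applying (2) to the slots of each $z$ gives
$$\mathbb E[S_i;\,Y\text{ sparse}]\le2^{d+1}\eta^2M_i .\tag{5}$$

**Step 4: Descending through the scales.** If $Y$ is sparse, the split cells contain at most $\sum_iS_ib_i$ points. By (4), (5), and Markov's inequality, there is an exceptional event of probability at most
$$(D+1)(8+2^{d+1})\eta\le2^{d+3}(D+1)\eta$$
outside which sparsity of $Y$ has two consequences: no $O_i$ occurs, and at most $\eta H$ points lie in split cells.

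Suppose $Y$ is sparse and the exceptional event does not occur. For every cell $J$ with an unobserved owner $z$, pick the list $A(z,J)\in\mathcal D_J$. If the root has only one slot, pick nothing for $\Omega$.

Take a point of $Y$ that lies in no picked list and no split cell. Let $I_0\subset\dots\subset I_{D+1}=\Omega$ be the cells containing it. The root owns $I_{D+1}$. Suppose $I_{i+1}$ is owned.

- If its owner is observed, that event also owns $I_i$.
- Otherwise exactly one slot of the owner reaches $I_i$, and the child from that slot owns $I_i$.

By induction, $I_0$ is owned by an observed event, so the point is alone in $I_0$. Hence $Y$ is explained. ∎

## Appendix B. The Lower Bound for Cascades

Throughout, $T$ is large in terms of $d,a,\gamma$, and implied constants depend only on these quantities. Put
$$B=\tau^{4d+4},\qquad q=m/\rho^d\le m^{-\gamma}\le(1+\gamma)^{-\gamma}.$$
Note that $L\le\tau$ and $m^L\le\rho^{dL}=T^{d/2}$. A *$\rho^j$-cube* is a cube of the grid $\rho^j\mathbb Z^d$.

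### B.1 Typical Samples

**Lemma 12** *With probability $1-O(1/\tau)$, the following hold for all $0\le j\le j'\le L$.*

*(a) $|X|\ge\tau m^L/2$, and every point of $X$ is farther than $2\rho^L$ from the complement of $\Omega$.*

*(b) Every event in layer $j$ has at most $Bm^j$ observed descendants, and every $\rho^j$-cube contains at most $Bm^j$ points of $X$.*

*(c) For every $\rho^{j'}$-cube $J$, the set $X$ meets at most $Bm^{j'-j}$ of the $\rho^j$-cubes in $J^+$. It meets at most $Bm^{L-j}$ of the $\rho^j$-cubes in total.*

*(d) For $j\ge1$, the intensity of $Z_{j-1}$ given $Z_j$ is everywhere at most $Bm\rho^{-dj}$.*

**Proof** We first establish three properties.

*Displacements.* The expected number of events is at most $2\tau^2T^{d/2}$, and $\int_{|t|>\tau^2}f=O(e^{-\tau^2/(2a)})$. So with probability $1-O(1/T)$, every child of an event in layer $\ell$ lies within $\tau^2\rho^\ell$ of it. All descendants of an event in layer $j$ then lie within $2\tau^2\rho^j$ of it.

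*Totals.* The count $|Z_L|$ is Poisson with mean $\tau$. The count $|Z_0|$ has mean $\tau m^L$. By the Galton-Watson variance formula, its variance is at most $\tau m^{2L}(1+1/\gamma)$. Chebyshev's inequality gives $|Z_L|\le2\tau$ and $|Z_0|\ge\tau m^L/2$ with probability $1-O(1/\tau)$.

The expected number of top events within $4\tau^2\rho^L$ of the complement of $\Omega$ is $O(\tau^3/\sqrt T)$. If there are none, the displacement bound places all events farther than $2\rho^L$ from the complement of $\Omega$. This proves (a).

*Local counts.* We show that, with probability $1-O(1/T)$,
$$|Z_\ell\cap I|\le\tau^2m^{j-\ell}\quad\text{for all }0\le\ell\le j\le L\text{ and all }\rho^j\text{-cubes }I\subseteq\Omega .\tag{6}$$
Fix $\ell,j,I$, and let $\theta>0$. Define
$$\psi_\ell=\theta m^{\ell-j}\mathbb 1_I,\qquad\psi_{i+1}(t)=\int\phi_{i+1}(y)\big(e^{\psi_i(t+y)}-1\big)\,dy .$$
The exponential formula for Poisson processes gives
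$$\log\mathbb E\exp\big(\theta m^{\ell-j}|Z_\ell\cap I|\big)=\tau T^{-d}\int_\Omega(e^{\psi_L}-1).\tag{7}$$

Put $\kappa_i=\prod_{\ell\le i'<i}(1+\|\psi_{i'}\|_\infty)$. We have $e^x-1\le x(1+x)$ on $[0,1]$, $\|\phi_i\|_1=m$, and $\|\phi_i\|_\infty\le am\rho^{-di}$. As long as the preceding supremum norms are at most 1, it follows that
$$\|\psi_i\|_1\le\theta m^{i-j}\rho^{dj}\kappa_i,\qquad
\|\psi_i\|_\infty\le\begin{cases}\theta m^{i-j}\kappa_i,&i\le j,\\ a\theta q^{i-j}\kappa_i,&i>j.\end{cases}$$
Choose $\theta=\theta(a,\gamma)$ so that
$$2\theta\Big(\sum_{k\ge0}(1+\gamma)^{-k}+a\sum_{k\ge1}(1+\gamma)^{-\gamma k}\Big)\le\frac12 .$$
By induction on $i$, the supremum norms sum to at most $1/2$ and $\kappa_i\le e^{1/2}<2$. Hence (7) is at most $4\theta\tau T^{-d/2}\le1$. Each instance of (6) therefore fails with probability at most $e^{1-\theta\tau^2}$. There are at most $(L+1)^2T^d$ instances, which proves (6).

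Now assume all three properties, and put $\beta=(8\tau^2)^d$. Any cube of side $7\tau^2\rho^j$ meets at most $\beta$ of the $\rho^j$-cubes. By (6), an event in layer $j$ has at most $\beta\tau^2m^{j-\ell}$ descendants in layer $\ell$. This and (6) give (b).

The points of $X$ in $J^+$ have their layer-$j$ ancestors in a cube of side $7\tau^2\rho^{j'}$. There are at most $\beta\tau^2m^{j'-j}$ such ancestors, and the descendants of each meet at most $\beta$ of the $\rho^j$-cubes. Layer $j$ has at most $2\beta\tau^3m^{L-j}$ events in total. Since $2\beta^2\tau^3\le B$, we obtain (c).

Finally, each $\rho^j$-cube contains at most $\tau^2$ events of $Z_j$. Summing the exponential bound on $f$ over these cubes gives (d). ∎

### B.2 Proof of Theorem 5(i)

By Remark 4, it suffices to treat a branching network. Choose $C\ge(4d+4)(5+26/\gamma)$.

**Choice of scales.** Let $r$ be the least positive integer with $m^{\gamma r}\ge B^{13}$. Then
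$$q^r\le B^{-13},\qquad m^r\ge B,\qquad m^{r-1}\le B^{13/\gamma}.$$
Put $k=\lfloor(L-r)/D\rfloor$, so that $k\ge h-(r-1)$. The hypothesis on $W$ gives
$$m^{k-r+1}\ge m^hB^{-26/\gamma}\ge B^5\log W>1.\tag{8}$$
In particular, $k\ge r$. Set $j_i=L-(D-i)k$, so that $j_0\ge r$ and $j_D=L$. Apply Theorem 9 with
$$s_i=\rho^{j_i},\quad M_i=Bm^{L-j_i},\quad b_i=Bm^{j_i},\quad N_i=Bm^k\ (i<D),\quad N_D=B,\quad\eta=B^{-2}.$$
Then $\eta H=m^L$. Let $\mathcal E$ be the event of Lemma 12. On $\mathcal E$, the sample $X$ is sparse. We show that, with high probability, it is not explained.

**The list at the root.** This list has volume at most $4^dB^9T^{d/2}$. The mean intensity of $X$ is at most $\tau m^LT^{-d}$. By Markov's inequality, the list contains at most $m^L$ points of $X$ with probability $1-O(1/\tau)$.

**The other lists.** Fix $i<D$, an $(i+1)$-cell $J$, and $A\in\mathcal D_J$. Write $j=j_i$. The volume of $A$ is at most $4^dB^9m^k\rho^{dj}$.

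Condition on layers $j+r,\dots,L$, and suppose the intensity of layer $j+r-1$ satisfies the bound in Lemma 12(d). That layer is conditionally Poisson. Mark each of its events with its number of observed descendants in $A$. The marks are conditionally independent. Let $\Sigma$ be the sum of those marks that are at most $b=Bm^{j+r-1}$. On $\mathcal E$ we have $\Sigma=|X\cap A|$.

The expected mark, integrated over the position of the event, equals $m^{j+r-1}\operatorname{vol}(A)$. Hence the conditional mean satisfies
$$\mathbb E\Sigma\le Bm\rho^{-d(j+r)}\,m^{j+r-1}\operatorname{vol}(A)\le4^dB^{10}q^rm^{j+k}\le\frac{m^{j+k}}{4B^2}.$$
Since $e^x-1\le2x$ on $[0,1]$, the exponential formula gives $\mathbb Ee^{\Sigma/b}\le\exp(2\,\mathbb E\Sigma/b)$. By Markov's inequality and (8),
$$\mathbb P\Big(\mathcal E,\ |X\cap A|>\frac{m^{j+k}}{B^2}\Big)\le\exp\Big(-\frac{m^{k-r+1}}{2B^3}\Big)\le W^{-B^2/2}.$$
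There are at most $DT^d\cdot W(4DT^2)^d\le WT^{4d}$ pairs $(J,A)$. Since $W\ge2$, the probability that $\mathcal E$ holds and some list violates this bound is at most $1/T$.

**Counting the points.** Suppose $\mathcal E$ and all the bounds on lists hold. Pick at most one list for each cell, in any way. At most $Bm^{L-j_{i+1}}$ of the $(i+1)$-cells meet $X$. So the picked lists other than the root's contain at most
$$\sum_{i<D}Bm^{L-j_{i+1}}\cdot\frac{m^{j_{i+1}}}{B^2}=\frac{Dm^L}{B}\le m^L$$
points. The root's list contains at most $m^L$ points. At most $M_0\le Bm^{L-r}\le m^L$ points are alone in their 0-cell.

An explained sample would therefore have at most $3m^L+\eta H=4m^L$ points, whereas $|X|\ge\tau m^L/2$. Thus the set of sparse, unexplained configurations has $P$-probability $1-O(1/\tau)$. By Theorem 9, its $Q$-probability is at most $2^{d+3}\tau B^{-2}$. Enlarging $C$ if necessary completes the proof. ∎

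## Appendix C. Removing Layers

### C.1 Proof of Theorem 7

Choose $0=\ell_0<\ell_1<\dots<\ell_D=L$ with gaps at most $h+1$. For an event in layer $\ell_i$, record its descendants in layer $\ell_{i-1}+1$ as pairs consisting of a process and an offset from the event. If the gap is 1, the record contains only the event itself.

Round each coordinate of each offset toward zero to a multiple of $\delta$. If the record has more than $\alpha m^h$ entries, replace it by the empty record. Call the result the *template* of the event. Its law $p_v$ depends only on the event's process $v$. There are at most $K(3LR/\delta)^d$ possible entries, so the number of templates is at most the bound in the theorem.

The new NSP has one process in layer $i$ for each possible template $\xi$ of layer $\ell_i$. Its top rates are $\sum_v\mu_vp_v(\xi)$, and its kernels are
$$\phi'_{\xi\to\xi'}(t)=\sum_{(v,y)\in\xi}\sum_wp_w(\xi')\,\phi_{v\to w}(t-y).\tag{9}$$
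For the observed layer, omit the factor $p_w(\xi')$. The claims about support, boundedness, and causality follow from (9).

We next bound the probability of an oversized record. The size of a record is stochastically dominated by $\Gamma_k$ for some $k\le h$, where $\Gamma_k$ is the size of generation $k$ of a Galton-Watson process with Poisson$(m)$ offspring. Put $\theta=\gamma/4$, $\psi_0=\theta m^{-k}$, and $\psi_{i+1}=m(e^{\psi_i}-1)$. Then $\psi_k=\log\mathbb Ee^{\theta\Gamma_k/m^k}$. By induction, for $i\le k$,
$$\psi_i\le\theta m^{i-k}\prod_{i'<i}(1+\psi_{i'})\le\theta m^{i-k}e^{2\theta/(m-1)}\le2\theta m^{i-k}.$$
So a record is oversized with probability at most $e^{1-\gamma\alpha/4}$.

Finally, couple the two networks from the top down. In the original network, condition on layers $\ell_{i-1}+1,\dots,L$. The layer-$\ell_{i-1}$ descendants of different events in layer $\ell_i$ form independent Poisson processes, and their templates are independent marks. By the marking theorem, their intensities are given by (9), with the exact record in place of $\xi$.

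If that record is not oversized, rounding changes these intensities by at most $|\xi|\,\omega(\delta)$ in total $L^1$ norm. Two Poisson processes can be coupled to disagree with probability at most the $L^1$ distance between their intensities. Every original layer has at most $\nu m^L$ expected events. A union bound over oversized records and failed couplings in the $D$ stages gives the stated distance. ∎

### C.2 Proof of Theorem 5(ii)

Cut off the kernels of the cascade at $R=\tau^2\sqrt T$. By the displacement estimate in Lemma 12, this changes the output law by $O(1/T)$. The truncated kernels satisfy
$$\omega(\delta)\le am\delta+O(me^{-\tau^2/(2a)}).$$
Apply Theorem 7 with $K=1$, $\nu=\tau$, $\alpha=\tau^2$, and $\delta=T^{-2d}$. Since $m^{L+1}\le T^d$, the total error is $O(\tau^2/T)\le1/\tau$. The logarithm of the width is $O(\tau^3m^h)\le\tau^4m^h$. Since $LR\le T^2$, the network is admissible. ∎

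## Appendix D. Sum-Product Networks

We prove Theorem 11.

**Lower bound.** Take $d=1$ and $T=3n$. Place the variables, in tree order, at $n,\dots,2n-1$, and identify a binary vector with the set of positions of its ones.

An SPN of product depth at most $D$ is then a branching network of depth at most $D$. Its hidden types are the product nodes, and all hidden events sit at the origin. Each input of a product node is a slot. The slot follows random choices through sum nodes until it reaches a product node or a leaf. A product node gives a hidden child. A leaf gives an observed event at its variable's position if it draws 1, and nothing otherwise. The root event has a single slot, which starts at the root of the SPN.

Let $X$ have law $P_{\rm perc}$. Put $m=p\rho$, $j_i=L-(D-i)h\ge1$, and $s_i=\rho^{j_i}$. The $i$-cells in $[n,2n)$ correspond to the tree nodes at height $j_i$.

Fix $p$ and let $\rho\to\infty$. By Chernoff's bound, with probability tending to 1, every inner node keeps between $m-m^{2/3}$ and $m+m^{2/3}$ of its child edges. Then $|X|\ge m^L/2$, and $X$ is sparse with
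$$N_i=6m^h,\qquad M_i=2m^{L-j_i},\qquad b_i=2m^{j_i},\qquad H=4m^L .$$
Choose
$$\eta=\min\Big\{\frac1{40},\frac{\varepsilon}{32L}\Big\},\qquad\delta=\frac1{40L},\qquad p=\frac{\delta\eta^4}{24e^2},\qquad c=\frac{\delta p^L}{2},$$
and apply Theorem 9. There is no list at the root, and every other list has at most $24\eta^{-4}m^h$ cells.

A cell can meet $X$ only if the edge above its tree node is kept, and these edges are independent. A binomial variable with mean at most $\mu\le x$ reaches $x$ with probability at most $(e\mu/x)^x$. So a fixed list has at least $\delta m^h$ occupied cells with probability at most $e^{-\delta m^h}$.

There are at most $WT^4$ lists, and $\log W\le c\rho^h\le\delta m^h/2$. With probability tending to 1, every list therefore has fewer than $\delta m^h$ occupied cells. Any choice of lists then contains at most
$$\sum_{i<D}M_{i+1}\,\delta m^h\,b_i=4D\delta m^L\le m^L/10$$
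points. At most $M_0\le2m^{L-1}$ points are alone in their 0-cell, and $\eta H\le m^L/10$. For large $\rho$, these three quantities sum to less than $|X|$.

Thus $X$ is sparse and not explained with probability $1-o(1)$. For the SPN, the same event has probability at most $16L\eta\le\varepsilon/2$. This proves the lower bound.

**Upper bound.** Choose $0=\ell_0<\dots<\ell_D=L$ with gaps at most $h+1$. For a tree node $u$, let $S_u$ be the law of the indicators that the leaves below $u$ are connected to $u$. Let $O_u$ be the law under which all these variables are zero. When $u$ is a leaf, both laws are SPN leaves. Otherwise $O_u$ is a single product node.

For $u$ at height $\ell_i$ with $i\ge1$, condition on which nodes at height $\ell_{i-1}+1$ are connected to $u$. There are at most $2^{\rho^h}$ possibilities. Given one of them, $S_u$ factors over the nodes $u'$ below $u$ at height $\ell_{i-1}$. The factor is $pS_{u'}+(1-p)O_{u'}$ if the parent of $u'$ is connected to $u$, and $O_{u'}$ otherwise.

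By induction, $S_u$ has product depth $i$. Each tree node adds $O(2^{\rho^h})$ SPN nodes, and $\rho^h=n^{h/L}$. ∎

## References

I. T. Andersen, U. Hahn, E. C. Arnspang, L. N. Nejsum, and E. B. V. Jensen. Double Cox cluster processes—with applications to photoactivated localization microscopy. *Spatial Statistics*, 27:58–73, 2018.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

S. Chillara, C. Engels, N. Limaye, and S. Srinivasan. A near-optimal depth-hierarchy theorem for small-depth multilinear circuits. In *FOCS*, 2018.

O. Delalleau and Y. Bengio. Shallow vs. deep sum-product networks. In *Advances in Neural Information Processing Systems*, 2011.

R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In *COLT*, 2016.

J. Håstad. Almost optimal lower bounds for small depth circuits. In *STOC*, 1986.

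J. Håstad, B. Rossman, R. A. Servedio, and L.-Y. Tan. An average-case depth hierarchy theorem for Boolean circuits. *Journal of the ACM*, 64(5), 2017.

C. Hong and C. R. Shelton. Deep Neyman-Scott processes. In *AISTATS*, 2022.

C. Hong, C. R. Shelton, and J. Zhu. Virtual-event-based posterior sampling and inference for Neyman-Scott processes. *Journal of Machine Learning Research*, 25:1–67, 2024.

F. Koehler, V. Mehta, and A. Risteski. Representational aspects of depth and conditioning in normalizing flows. In *ICML*, 2021.

B. B. Mandelbrot. Intermittent turbulence in self-similar cascades: divergence of high moments and dimension of the carrier. *Journal of Fluid Mechanics*, 62(2), 1974.

J. Martens and V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

J. Møller and A. D. Christoffersen. Pair correlation functions and limiting distributions of iterated cluster point processes. *Journal of Applied Probability*, 55(3), 2018.

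J. Møller and G. L. Torrisi. Generalised shot noise Cox processes. *Advances in Applied Probability*, 37(1), 2005.

J. Neyman and E. L. Scott. Statistical approach to problems of cosmology. *Journal of the Royal Statistical Society, Series B*, 20(1):1–29, 1958.

H. Poon and P. Domingos. Sum-product networks: a new deep architecture. In *UAI*, 2011.

R. Raz and A. Yehudayoff. Lower bounds and separations for constant depth multilinear circuits. *Computational Complexity*, 18(2), 2009.

R. M. Soneira and P. J. E. Peebles. A computer model universe: simulation of the nature of the galaxy distribution in the Lick catalog. *Astronomical Journal*, 83, 1978.

M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. In *Advances in Neural Information Processing Systems*, 2020.
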